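# THE PRICE OF SATURATED DUELS IN EPSILON-BEST ARM IDENTIFICATION WITH FUSED FEEDBACK

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A duel between two very unequal arms reveals their order and almost nothing about their distance. We study what this saturation costs in fixed-confidence $\varepsilon$-best arm identification with unaligned reward and dueling feedback. Consider $K$ arms in $\mathbb R^d$ whose dueling utilities have range $B$, and a learner that is given a bound $B_0\ge B$, possibly infinite. The existing guarantee for this problem includes a burn-in of order at least $e^{B_0}d^2\log(K/\delta)$. We propose LADDER-ELIM, whose bound is never larger up to a universal constant and also holds in expectation. Up to logarithmic factors, its cost for saturation is the additive term
$$\min\{K,\ B,\ d\log B_0\cdot\log\min\{K,B_0\}\}.$$
We prove a lower bound of $\min\{K,B,d\log B_0\}$ up to one logarithm. For $\varepsilon\le1$, these results determine the minimax sample complexity at every confidence level $\delta\le1/5$, up to logarithmic factors.

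## 1 INTRODUCTION

Candidate pools in model selection usually contain a few strong candidates and many weak ones. A judge who compares a strong response with a weak one gives the same verdict nearly every time. Weak candidates should be easy to discard, yet estimating how weak they are takes exponentially many comparisons.

Anonymous (2027), henceforth *the source paper*, introduced a linear bandit in which rewards and duels follow different latent parameters. The learner must find one arm, or all arms, within $\varepsilon$ of optimal under both. The main theorem of that paper (its Theorem 3) bounds the sample complexity of the algorithm WIT-BOTELIM by a sum of experimental-design terms and a burn-in of order
$$\kappa_0^{-1}\big(d^2\log(K/\delta)+d\log^2(K/\delta)\big).\tag{1}$$
Here $\kappa_0\approx e^{-B_0}$ is a known lower bound on the slope of the logistic link. The design terms can also grow like $\kappa_0^{-1}$. Near-optimality is shown there only for the design terms, in a special regime with $\kappa_0^{-1}$ bounded. We ask how much of this cost is necessary.

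**Main contributions.** First, we strengthen that theorem on every instance. The design terms involve fewer directions, (1) is replaced by at most $\kappa_0^{-1}d\log(K/\delta)$, and $\kappa_0$ need not be known. The bound holds both in expectation and with high probability.

Second, the same algorithm satisfies a bound with no exponential dependence on the range. If $\kappa_0$ is known, saturation costs $\widetilde O(d\,(\log\log\kappa_0^{-1})^2)$ queries, however many arms there are. If it is unknown, saturation costs $\widetilde O(\min\{K,B\})$ queries.

Third, we prove nearly matching lower bounds. The dependence on $\log\log\kappa_0^{-1}$ cannot be removed. Without a prior bound, a nearly linear dependence on the true range is unavoidable, already in dimension four.

### 1.1 LITERATURE REVIEW

**Structured best arm identification.** Phased elimination by experimental design is used in RAGE (Fiez et al., 2019) and in its logistic version (Jun et al., 2021), from which (1) is inherited. Mason et al. (2022) relate logistic warm-up costs to the bias of maximum likelihood. Li et al. (2025) identify all $\varepsilon$-best arms under one modality, and Zeng et al. (2026) treat aligned reward and dueling feedback. Our elimination rule is the witness and bottleneck rule of the source paper. We combine it with robust inverse-propensity estimation, following Camilleri et al. (2021).

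**Asymptotic optimality.** Track-and-Stop methods address the coefficient of $\log(1/\delta)$ as $\delta\to0$, including for multiple correct answers (Degenne & Koolen, 2019) and logistic feedback (Rivera & Tewari, 2024). The finite-confidence bounds of Poiani et al. (2026) have remainders polynomial in the number of actions. The saturation term that we characterize does not grow with $1/\delta$, so it is invisible in that limit.

**Saturation in preference learning.** Chen et al. (2025) obtain a sample complexity for online preference learning that is polynomial in the reward range, of degree eight. Zhang et al. (2026) and Ben Yahmed et al. (2026) weaken the effect of saturation in dueling bandits. The regret bound of the latter for linear utilities retains an inverse-slope lower-order term. We know of no earlier matching bounds for the finite-confidence cost of saturation.

**Inference from comparisons.** Kane et al. (2017) introduced the method of sorting a random sample and inferring information about the remaining points. Their lower bounds use instances in which any one point can be an exception, as ours do. Cohen-Addad et al. (2025) apply the method to noiseless linear optimization, with a factor $\log K$ multiplying the relevant dimension. Hopkins et al. (2020) separate near-ties from reliable comparisons in noisy classification. Our screening procedure builds on these ideas. Its bucketing step replaces that factor $\log K$ by $\log\min\{K,B_0\}$.

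## 2 PROBLEM FORMULATION

There are $K\ge2$ arms with distinct known features $x_i\in\mathbb R^d$ whose differences span $\mathbb R^d$. Each query is of one of two types:

- A reward query of arm $i$ returns $x_i^\top\theta_R$ plus conditionally centered, 1-sub-Gaussian noise.
- A duel between $i$ and $j$ is won by $i$ with probability $\mu(u_i-u_j)$, where $u_i=x_i^\top\theta_D$ and $\mu(z)=(1+e^{-z})^{-1}$.

We use the standard facts $e^{-|z|}/4\le\dot\mu(z)\le e^{-|z|}$ and $|(\log\dot\mu)'|\le1$.

For $m\in\{R,D\}$ and $\varepsilon>0$, define
$$\Delta_{m,i}=\max_j(x_j-x_i)^\top\theta_m,\qquad \Delta_i=\max\{\Delta_{R,i},\Delta_{D,i}\},\qquad \mathcal S_\varepsilon=\{i:\Delta_i<\varepsilon\}.$$
For the target $q=\mathrm{one}$, a correct output is an arm of $\mathcal S_\varepsilon$, or $\emptyset$ if there is none. For $q=\mathrm{all}$, it is $\mathcal S_\varepsilon$. The corresponding margins are
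$$\rho_{\rm one}=\big|\varepsilon-\min_i\Delta_i\big|,\qquad \rho_{\rm all}=\min_i|\varepsilon-\Delta_i|.$$

The *range* is $B=\max_i\Delta_{D,i}$, and the true minimum slope is $\kappa=\dot\mu(B)$. The learner is given $B_0\in[2,\infty]$. An instance is *admissible* if $\theta_D$ belongs to
$$\Theta=\{\vartheta:|(x_i-x_j)^\top\vartheta|\le B_0\text{ for all }i,j\}.$$
The source paper assumes a known $\kappa_0\le\kappa$, which permits $B_0=\max\{2,\log\kappa_0^{-1}\}$. The choice $B_0=\infty$ means that nothing is known.

A possibly randomized algorithm is $(\varepsilon,\delta)$-PAC if, on every admissible instance, it stops with an incorrect output with probability at most $\delta$. Its number of queries is $\tau$. All hidden constants are universal, and $\widetilde O(x)$ means $O(x\log^c(2+x))$ for a universal $c$.

### 2.1 LOWER BOUND

**Theorem 1 (Lower bound).** *Let $0<\rho\le\varepsilon\le1$, $\delta\le1/5$, $4\le d<K$ and $2\le\bar B\le B_0\le\infty$. Put*
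$$M=\min\{K,\ \bar B,\ d\log B_0\}.$$
*There is an admissible instance with at most $K$ arms, dimension at most $d$, range at most $\bar B$ and both margins at least $\rho$, on which every $(\varepsilon,\delta)$-PAC algorithm for either target satisfies*
$$\mathbb E[\tau]=\Omega\Big(\frac d{\rho^2}\log\frac1\delta+\frac M{\log M}\Big).$$

The first term is the usual statistical cost. For the second, we construct well-separated arms such that any one of them can be moved to the top without changing the order of the others. The learner must then use a constant fraction of the arms in duels. The proof is in Appendix B.

## 3 LADDER-ELIM: SCREENING BEFORE ELIMINATION

LADDER-ELIM has two components. ELIM solves the problem using duels within a given set $A$ of arms. SCREEN finds a set $A$ that contains all relevant arms and has range $\varepsilon+O(1)$.

### 3.1 FUSED ELIMINATION WITH RACES

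A *race* between $i$ and $j$ repeats their duel until each has won once. The learner assigns each duel an independent $\mathrm{Exp}(1)$ duration. If $T_i$ and $T_j$ are the elapsed times at their first wins, the race returns $\log(T_j/T_i)$.

**Lemma 2 (Races).** *A race returns $u_i-u_j$ plus centered noise of variance $\pi^2/3$. Let $N$ be its number of duels and $c=1/\dot\mu(u_i-u_j)$. Then $\mathbb EN\le c$, and $\mathbb Ee^{\lambda N}\le1+16\lambda c$ for $0\le\lambda\le1/(2c)$.*

Unbiased estimation of log odds by inverse sampling is classical; see Mendo (2024). Here it turns duels into linear measurements with random costs. The measurement vectors are the $x_i$ for rewards and $\Phi_A=\{x_i-x_j:i,j\in A,\ i\ne j\}$ for races.

Fix $\gamma\in(0,1]$. Put $\gamma_0=1$ and $\gamma_r=\gamma2^{-r}$ for $r\ge1$.

**Algorithm 1** ELIM$(A,\delta)$

Initialize targets $G_R=G_D=A$ and witnesses $W_R=[K]$, $W_D=A$. For $r=0,1,\dots$:

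1. For each $m$, $i\in G_m$ and $j\in W_m$, compute an estimate $\hat y_m(j,i)$ of $(x_j-x_i)^\top\theta_m$ to accuracy $\gamma_r$ (Appendix C.2). Set $\hat y_m(i,i)=0$.
2. Set $\hat\Delta_{m,i}=\max_{j\in W_m}\hat y_m(j,i)$ and $\hat\Delta_i=\max_{m:\,i\in G_m}\hat\Delta_{m,i}$.
3. For each nonempty $G_m$, fix one $i\in G_m$. Delete from $W_m$ every $j$ with $\hat y_m(j,i)<\hat\Delta_{m,i}-2\gamma_r$.
4. Accept $i$ if $\hat\Delta_i+\gamma_r<\varepsilon$, and reject it if $\hat\Delta_i-\gamma_r\ge\varepsilon$. Remove such arms from both target sets.
5. Remove $i$ from $G_m$ if $\hat\Delta_{m,i}<\hat\Delta_i-2\gamma_r$.
6. If $q=\mathrm{one}$ and an arm has been accepted, return it. Otherwise, if both target sets are empty, return the set of accepted arms.

For $r\ge1$, define the deterministic direction sets
$$\mathcal Y_{m,r}=\big\{x_j-x_i:\ j\ne i,\ \ |\Delta_i-\varepsilon|\le2\gamma_{r-1},\ \ \Delta_i-\Delta_{m,i}\le4\gamma_{r-1},\ \ \Delta_{m,j}\le4\gamma_{r-1}\big\}.$$
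For distributions $\nu$ on the respective measurement vectors, let
$$H_R(\nu)=\sum_i\nu_ix_ix_i^\top,\qquad H_D(\nu)=\sum_{\phi\in\Phi_A}\nu_\phi\dot\mu(\phi^\top\theta_D)\phi\phi^\top.$$
We read $\|y\|_{H^{-1}}^2$ as $y^\top H^+y$ if $y$ is in the range of $H$, and as $\infty$ otherwise. Define
$$P_{m,r}(A)=\min_\nu\max_{y\in\mathcal Y_{m,r}}\|y\|^2_{H_m(\nu)^{-1}},$$
with value zero if $\mathcal Y_{m,r}$ is empty. With $R_q=\min\{r\ge1:2\gamma_r<\rho_q\}$, the total design cost is
$$\Psi(A)=\sum_{r=1}^{R_q}\frac{P_{R,r}(A)+P_{D,r}(A)}{\gamma_r^2}\log\frac{Kr}\delta.$$
It is nonincreasing in $A$. Finally, let $A_0=\{i:\Delta_{D,i}\le\varepsilon+4\}$.

**Proposition 3 (Elimination).** *Let $A\supseteq A_0$ and $\kappa_A=\min_{i,j\in A}\dot\mu(u_i-u_j)$. With probability at least $1-\delta$, ELIM$(A,\delta)$ gives no incorrect output and, if $\rho_q>0$, stops within $O(\Psi(A)+\kappa_A^{-1}d\log(K/\delta))$ queries.*

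### 3.2 SCREENING

SCREEN sorts sampled arms into a *ladder*, a list whose consecutive utilities are well separated. It records unresolved pairs as *ties*. Linear relations involving the ladder and the ties then certify that other arms are poor, without estimating any large gap. The search runs at constant confidence and its result is verified afterwards, in the spirit of Karnin (2016).

In *direct mode*, the search samples from all $K$ arms. In *bucketed mode*, available when $B_0<\infty$, it first reduces them to at most $B_0+2$ representatives. To do so, it compares pairs that the centroid of the remaining parameter set predicts to be tied. A wrong prediction removes a constant fraction of that set, and a correct one doubles a determinant. Each can happen only $O(d\log(dB_0))$ times.

Appendices C.3–C.5 specify the procedure. Put
$$M^+=\min\{K,\ B,\ d\log B_0\cdot\log\min\{K,B_0\}\}.$$

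**Proposition 4 (Screening).** *Let $\delta\le1/100$. In either mode, the probability that SCREEN$(\delta)$ returns a set violating*
$$A_0\subseteq A\subseteq\{i:\Delta_{D,i}\le\varepsilon+29\}\tag{2}$$
*is at most $\delta$. On every admissible instance, at least one mode has the following property: with probability at least $0.9$, it returns a set satisfying (2) within $\widetilde O(e^\varepsilon d\log(K/\delta)+M^+)$ duels.*

### 3.3 UPPER BOUND OF LADDER-ELIM

We interleave copies at decreasing error levels, a device used by Chen & Li (2015).

**Algorithm 2** LADDER-ELIM

For each $k\ge1$, let $\delta_k=\delta\,10^{-k-1}$ and prepare three procedures, each using its own observations:

1. ELIM$([K],\delta_k)$.
2. Direct SCREEN$(\delta_k)$, followed by ELIM$(A,\delta_k)$ on its output.
3. If $B_0<\infty$, bucketed SCREEN$(\delta_k)$, followed by ELIM$(A,\delta_k)$.

At step $t=1,2,\dots$, let $2^{k-1}$ be the largest power of two dividing $t$. Each procedure of index $k$ that has not aborted makes one query. Return the first output produced by any copy of ELIM.

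**Theorem 5 (PAC guarantee and sample complexity).** *Let $\delta<1/e$ and $q\in\{\mathrm{one},\mathrm{all}\}$. LADDER-ELIM is $(\varepsilon,\delta)$-PAC. On every admissible instance with $\rho_q>0$, it satisfies $\mathbb E[\tau]=O(\min\{U_1,U_2\})$, where*
$$U_1=\Psi([K])+\kappa^{-1}d\log\frac K\delta,\qquad U_2=\Psi(A_0)+\widetilde O\Big(e^\varepsilon d\log\frac K\delta+M^+\Big).$$
*Moreover, with probability at least $1-\delta$, the output is correct and $\tau=O(U_1)$.*

**Corollary 6 (Minimax rate).** *Take $\gamma=1$ and $0<\rho\le\varepsilon\le1$. On every admissible instance with $\rho_q\ge\rho$,*
$$\mathbb E[\tau]=\widetilde O\Big(\frac d{\rho^2}\log\frac K\delta+M^+\Big).$$

**Comparison with existing works.** For the same $\gamma$, Theorem 3 of the source paper uses the same horizon $R_q$. Its direction sets contain ours: they allow every competitor $j$ and place no lower limit on $\Delta_i$. When nonempty they have at least $K-1$ elements, so its logarithms dominate ours up to constants. Its bound is therefore at least a constant times the sum of $\Psi([K])$ and (1). Since $\kappa\ge\kappa_0$, Theorem 5 attains that guarantee on every instance, even with $B_0=\infty$.

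The leading term can improve exponentially. Take arms $0,e_1,e_2$ with $\varepsilon=1$, $\theta_R=0$, $\theta_D=(-1-\rho,-B)$ and $q=\mathrm{all}$, where $\rho\le1$ and $B\ge3$. The source bound includes the direction $e_2-e_1$ in every phase. Every duel involving $e_2$ has slope at most $e^{2-B}$, so that bound is $\Omega(e^B\rho^{-2}\log(1/\delta))$. Corollary 6 gives $\widetilde O(\rho^{-2}\log(1/\delta))$.

**Comparison to the lower bound in Theorem 1.** Consider instances with range at most $\bar B$. Apart from logarithms of the bound itself, the two results differ by $\log K$ in the statistical term and by $\log\min\{K,B_0\}$ in the third entry of the minimum. For $B_0=\infty$, both saturation terms equal $\min\{K,\bar B\}$ up to logarithms. When arms are plentiful, a prior bound polynomial in $\bar B$ thus reduces the dependence on $\bar B$ from nearly linear to polylogarithmic.

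**Remark 7.** We count queries only and have not optimized constants. We do not claim the asymptotically optimal coefficient of $\log(1/\delta)$ on each instance.

## 4 CONCLUSION

An exponential burn-in is unnecessary for identification with unaligned fused feedback. Races remove the need for logistic maximum likelihood, and screening confines numerical estimation to the relevant arms. The remaining cost of saturation is $\min\{K,B,d\log B_0\}$ up to logarithmic factors, and this cost is necessary in the worst case.

## A DISCUSSION ON FURTHER WORK

We do not know whether the factor $\log\min\{K,B_0\}$ in $M^+$ is necessary. Theorem 5 holds for every $\varepsilon>0$, but we have not determined the optimal dependence on $\varepsilon$ when it is large.

## B PROOFS OF LOWER BOUND

We construct one instance for each term of Theorem 1 and take the harder one. Reward noise is standard Gaussian, and we may assume $\mathbb E\tau<\infty$.

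### B.1 The Statistical Term

Take $x_0=0$ and $x_i=e_i$ for $i\in[d]$, with $\theta_R=(\varepsilon-\rho)\mathbf 1$ and $\theta_D=-2\cdot\mathbf 1$. Then $\mathcal S_\varepsilon=\{0\}$, the range is 2, and both margins equal $\rho$.

Raising coordinate $i$ of $\theta_R$ by $\rho$ removes arm 0 from $\mathcal S_\varepsilon$ and changes only the rewards of arm $i$. By Lemma 1 of Kaufmann et al. (2016), the expected total divergence of the observations is at least the binary divergence between the two probabilities of any event determined at stopping. If $N_i$ counts the reward queries of arm $i$, this gives
$$\mathbb E[N_i]\,\rho^2/2\ge\mathrm{kl}(1-\delta,\delta).$$
Summing over $i$ yields $\mathbb E\tau=\Omega(d\rho^{-2}\log(1/\delta))$.

### B.2 The Saturation Term

Let $c=1/4096$ and $N=\lfloor cM/\log M\rfloor$. If $N=0$, or $M\le d$, or $B_0\le d^2$, then $M/\log M=O(d)$ and Appendix B.1 suffices. Assume that none of these holds.

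**The instance.** Put $p=\lfloor(d-1)/3\rfloor\ge d/6$, $k=\lceil N/p\rceil$ and $g=2+\log N$. Features have one leading coordinate and $p$ blocks of three coordinates. Arm 0 is the origin.

Write $i\in[N]$ as $i=(l-1)p+b$, with level $l\in[k]$ and block $b\in[p]$. Its leading coordinate is $i$, its block $b$ is $(32^l,64^l,128^l)$, and its other blocks are zero. We restrict to the span of these features.

Let $\theta_R=0$ and $u_i=-gi$. Then $\mathcal S_\varepsilon=\{0\}$ and both margins equal $\varepsilon$. There are $N+1\le K$ arms, and the range is $gN\le4cM\le\bar B$.

**Lemma 8 (One exceptional arm).** *For each $i^*\in[N]$ there is an admissible dueling parameter whose utilities satisfy $u'_{i^*}>u'_0+\varepsilon$, and $u'_i-u'_j\ge g$ whenever $i<j$ and $i^*\notin\{i,j\}$.*

*Proof.* Let $i^*$ have level $l^*$ and block $b^*$. Define
$$w_l^\pm=32^l\big[(1-2^{l-l^*})^2\pm\tfrac18\big].$$
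Set $F(0)=0$. For an arm $i$ at level $l$ in block $b$, set
$$F(i)=\begin{cases}w_l^+/3,&b<b^*,\\ w_l^-,&b=b^*,\\ w_l^+,&b>b^*.\end{cases}$$
Both $w_l^\pm$ are linear combinations of $32^l,64^l,128^l$. Hence $u'_i=-gi-gNF(i)$ is linear in $x_i$.

For $l\ne l^*$ we have $(1-2^{l-l^*})^2\ge1/4$, so $w_l^+/3\le w_l^-\le w_l^+$. The bracket in $w_l^+$ lies in $[1/8,9/8]$ for $l\le l^*$ and increases afterwards. Thus $w_{l+1}^+\ge(32/9)w_l^+>3w_l^+$.

It follows that $F$ is nondecreasing on $\{0,\dots,N\}\setminus\{i^*\}$, which gives the separation by $g$. Also $F(i^*)=-32^{l^*}/8\le-4$, so $u'_{i^*}\ge3gN>\varepsilon$.

Admissibility needs checking only for $B_0<\infty$. Since $|F|\le128^k/2$, the range of $u'$ is at most $2gN\,128^k$. Using $d<\sqrt{B_0}$, we have
$$gN\le4cd\log B_0\le16cB_0^{3/4},\qquad k\le1+9c\log B_0.$$
The range is therefore at most $4096c\,B_0^{3/4+44c}\le B_0$. ∎

**Proof of Theorem 1.** Let $T=N/16$ and suppose that $\mathbb E\tau\le T/4$ on this instance. Let $E$ be the event that the algorithm stops by time $T$ with the output that is correct for this instance. Then $\mathbb P(E)\ge3/4-\delta$.

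Let $Q$ be the law of the interaction when rewards are unchanged and the smaller index wins every duel. Each real duel deviates from this rule with probability at most $e^{-g}\le1/N$. A coupling gives $Q(E)\ge\mathbb P(E)-T/N$.

At most $2T$ arms duel by time $T$. Hence some $i^*\in[N]$ does so with $Q$-probability at most $2T/N$. Under the alternative of Lemma 8, duels avoiding $i^*$ again deviate from the rule with probability at most $1/N$. A second coupling gives
$$\mathbb P'(E)\ge Q(E)-3T/N\ge\tfrac12-\delta>\delta.$$
Under that alternative $0\notin\mathcal S_\varepsilon$, so $E$ is an error. This contradicts the PAC property, and therefore $\mathbb E\tau>N/64$. ∎

## C ANALYSIS OF LADDER-ELIM

### C.1 Statistical Primitives

**Proof of Lemma 2.** Let $p=\mu(u_i-u_j)$. By Poisson thinning, $T_i$ and $T_j$ are independent exponentials with rates $p$ and $1-p$. Thus $\log(T_j/T_i)$ equals $\log\frac p{1-p}=u_i-u_j$ plus the logarithm of a ratio of independent standard exponentials. That logarithm is standard logistic, with mean zero and variance $\pi^2/3$.

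The count $N$ is the maximum of two geometric waiting times. Hence $\mathbb EN\le1/p+1/(1-p)=c$ and $\mathbb P(N>n)\le p^n+(1-p)^n\le2e^{-n/c}$. Consequently,
$$\mathbb Ee^{\lambda N}=1+(e^\lambda-1)\sum_{n\ge0}e^{\lambda n}\mathbb P(N>n)\le1+\frac{4\lambda}{1-e^{-1/(2c)}}\le1+16\lambda c.\qquad∎$$

For $s\ge0$, TEST$(i,j;s,\lambda)$ performs $\lceil90e^s\lambda\rceil$ duels. It *passes* if $i$ wins a fraction at least $\mu(s+1/2)$ of them. If $i=j$, it fails without any query.

**Lemma 9 (Threshold tests).** *Let $v=u_i-u_j$. If $v\le s$, the test passes with probability at most $e^{-\lambda-2\lambda(s-v)}$. If $v\ge s+1$, it fails with probability at most $e^{-\lambda}$.*

*Proof.* Put $w=s+1/2$ and $f(v)=\mathrm{kl}(\mu(w),\mu(v))$. Then $f(w)=f'(w)=0$ and $f''=\dot\mu$, so
$$f(w\pm1/2)\ge\dot\mu(s+1)/8\ge e^{-s}/90.$$
By convexity, $f(v)\ge2|v-w|e^{-s}/90$ whenever $|v-w|\ge1/2$. Chernoff's bound gives both claims. ∎

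A *comparison* of $i$ with $j$ at level $\alpha$ runs TEST$(i,j;2,\log(2/\alpha))$ and the reversed test. It reports *above* if the first passes, *below* if only the second passes, and *tie* otherwise. We call it *correct* if, respectively, $v>2$, $v<-2$ or $|v|<3$. It is correct with probability at least $1-\alpha$ and costs $O(\log(2/\alpha))$ duels.

The next lemma is the standard exchange argument for volumetric spanners; see Bhaskara et al. (2023).

**Lemma 10 (Exchange and spanners).** *Work in a space of dimension at most $d$.*

*(a) Let $V=V_0+\sum_{l=1}^{2d}\psi_l\psi_l^\top\succ0$ with $V_0\succeq0$. Adding a vector $z$ to the list and deleting a suitable one of the $2d+1$ vectors multiplies $\det V$ by at least $(1+\|z\|^2_{V^{-1}})/2$.*

*(b) Every nonempty finite set $\mathcal Z$ has a spanner: a list $\psi_1,\dots,\psi_{2d}\in\mathcal Z$, with repetitions allowed, such that each $z\in\mathcal Z$ equals $\sum_l\beta_l\psi_l$ with $\|\beta\|_2\le1$.*

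*Proof.* Adding $z$ multiplies the determinant by $1+\|z\|^2_{V^{-1}}$. With respect to the inverse of the enlarged matrix, the squared norms of the $2d+1$ vectors sum to at most $d$. Deleting the smallest retains at least half of the determinant. This proves (a).

For (b), take a list maximizing $\det\sum_l\psi_l\psi_l^\top$ on the span of $\mathcal Z$. Part (a) with $V_0=0$ forces $\|z\|_{V^{-1}}\le1$. Take $\beta_l=\psi_l^\top V^{-1}z$. ∎

Given $\mathcal Z$ and $\Lambda>0$, define $V_0(\mathcal Z,\Lambda)=(2d\Lambda^2)^{-1}\sum_l\psi_l\psi_l^\top$ using a spanner of $\mathcal Z$. On the span of $\mathcal Z$, it satisfies
$$\|z\|^2_{V_0^{-1}}\le2d\Lambda^2\ \ (z\in\mathcal Z),\qquad \|\vartheta\|_{V_0}\le1\ \text{ if }\max_{z\in\mathcal Z}|z^\top\vartheta|\le\Lambda.\tag{3}$$

We also use the *median bound*. Suppose each of $n$ estimates misses a tolerance with conditional probability at most $1/4$. By the Azuma–Hoeffding inequality, their median misses it with probability at most $e^{-n/8}$.

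**Lemma 11 (Rough estimation).** *Let $\psi_1,\dots,\psi_{2d}$ be zero or measurement vectors of modality $m$. Suppose each $z$ in a finite set $\mathcal Z$ equals $\sum_l\beta_l\psi_l$ with $\|\beta\|_2\le2$. Then $O(d\log(2|\mathcal Z|/\alpha))$ measurements yield $\hat\theta$ such that, with probability at least $1-\alpha$,*
$$\max_{z\in\mathcal Z}|z^\top(\hat\theta-\theta_m)|\le1/2.$$

*Proof.* In one block, measure each nonzero $\psi_l$ 1024 times and combine the averages with the weights $\beta$. The noise has conditional variance at most 4, so the estimate has variance at most $1/64$. It misses $z^\top\theta_m$ by more than $1/4$ with probability at most $1/4$.

Take medians over $\lceil8\log(|\mathcal Z|/\alpha)\rceil$ blocks. Return any $\hat\theta$ that agrees with all medians to within $1/4$, or zero if none exists. With probability at least $1-\alpha$, the true $\theta_m$ is such a point, and the triangle inequality applies. ∎

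### C.2 Phase-Wise Estimation and Proof of Proposition 3

Allocate error probability $\delta/(8(r+1)^2)$ to each modality in phase $r$. These probabilities sum to less than $\delta/2$.

**Phase zero.** Apply Lemma 11 to the measurement vectors of each modality, using a spanner. This gives $\hat\theta_m$ with error at most $1/2$ on every measurement vector. Hence $\hat y_m(j,i)=(x_j-x_i)^\top\hat\theta_m$ has error at most $\gamma_0=1$. Work on this event from now on.

**Later phases.** Fix $m$, and let $Y$ be the current set of nonzero directions $x_j-x_i$. If $Y$ is empty, make no queries. Put $\omega_z=1$ for rewards and $\omega_z=\dot\mu(z^\top\hat\theta_D)$ for races. The latter is within a factor 2 of the true slope.

Choose $\nu$ minimizing
$$\hat P=\max_{y\in Y}\|y\|^2_{(\sum_z\nu_z\omega_zzz^\top)^{-1}},$$
and define
$$\bar\omega=\sum_z\nu_z\omega_z,\qquad p_z=\frac{\nu_z\omega_z}{\bar\omega},\qquad \Sigma=\sum_zp_zzz^\top,\qquad \sigma^2=\max_{y\in Y}\|y\|^2_{\Sigma^{-1}}=\bar\omega\hat P.$$
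If $\sigma\le\gamma_r$, use the estimate $y^\top\hat\theta_m$ with no queries. Its error is at most $\sigma\|\hat\theta_m-\theta_m\|_\Sigma\le\gamma_r$.

Otherwise, form blocks of $n=\lceil20\sigma^2/\gamma_r^2\rceil\le21\sigma^2/\gamma_r^2$ independent draws $z_s\sim p$, with measurements $Z_s$. The block estimate is
$$y^\top\hat\theta_m+\frac1n\sum_{s=1}^n y^\top\Sigma^+z_s\,(Z_s-z_s^\top\hat\theta_m).$$
It is unbiased. Each residual has conditional second moment at most 5, so the variance is at most $5\sigma^2/n\le\gamma_r^2/4$. Medians over $O(\log(Kr/\delta))$ blocks give accuracy $\gamma_r$ for all $y\in Y$, at the allocated error level.

**Correctness.** Suppose all estimates are accurate. We maintain two invariants:

- $W_m$ contains every optimal arm of modality $m$.
- An undecided arm $i$ belongs to $G_m$ whenever $\Delta_{m,i}=\Delta_i$.

They hold initially. In phase $r$ they imply $|\hat\Delta_{m,i}-\Delta_{m,i}|\le\gamma_r$ and $|\hat\Delta_i-\Delta_i|\le\gamma_r$. Steps 3 and 5 therefore preserve them, and every decision in step 4 is correct. Since $\mathcal S_\varepsilon\subseteq A$, any output is correct.

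After phase $r$, each arm remaining in $G_m$ satisfies
$$|\Delta_i-\varepsilon|\le2\gamma_r,\qquad \Delta_i-\Delta_{m,i}\le4\gamma_r.$$
If $G_m$ is nonempty, each remaining witness satisfies $\Delta_{m,j}\le4\gamma_r$. Thus the directions in phase $r\ge1$ lie in $\mathcal Y_{m,r}$, and $\hat P\le2P_{m,r}(A)$.

By phase $R_q$, every arm of $A$ with $|\Delta_i-\varepsilon|\ge\rho_q$ is decided. This covers all of $A$ if $q=\mathrm{all}$ or $\mathcal S_\varepsilon=\emptyset$. Otherwise it covers an arm minimizing $\Delta_i$, which is accepted. In each case ELIM stops by phase $R_q$.

**Cost.** A reward block uses at most $21\hat P/\gamma_r^2$ queries. For race number $s$, let $\bar c_s$ be the conditional mean of $1/\dot\mu(z_s^\top\theta_D)$ before its pair is drawn. In phase zero, $\bar c_s\le\kappa_A^{-1}$. Later $\bar c_s\le2/\bar\omega$, so the sum over a block is at most $42\hat P/\gamma_r^2$.

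Let $N_s$ be the length of race $s$. By Lemma 2, $\exp\big(\frac{\kappa_A}2\sum_s(N_s-16\bar c_s)\big)$ is a supermartingale. By Ville's inequality, with probability at least $1-\delta/2$,
$$\sum_sN_s\le16\sum_s\bar c_s+2\kappa_A^{-1}\log(2/\delta)$$
at all times. Summing over phases proves the proposition. ∎

### C.3 Bucketing

BUCKET takes disjoint groups of arms, a number $\Lambda\ge2$ and an error level $\alpha$. Let $\mathcal Z$ be the set of within-group feature differences. We say that $\vartheta$ *satisfies the promise* if $|z^\top\vartheta|\le\Lambda$ for all $z\in\mathcal Z$. If all groups are singletons, return them together with a list of $2d$ zero vectors. Otherwise work in the span of $\mathcal Z$.

Initialize
$$\mathcal K=\{\vartheta:|z^\top\vartheta|\le\Lambda+1\ \ \forall z\in\mathcal Z\},\qquad V_0=V_0(\mathcal Z,\Lambda),\qquad \psi_1=\dots=\psi_{2d}=0.$$
Throughout, $V=V_0+\sum_l\psi_l\psi_l^\top$, and $\bar\vartheta$ is the centroid of $\mathcal K$. Put $n_*=\lceil10d\log(2d\Lambda)\rceil$.

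While some within-group pair has a difference $z$ with $|z^\top\bar\vartheta|\le1$ and $\|z\|^2_{V^{-1}}>3$, compare that pair at level $\alpha/n_*$ and update as follows.

- On *above*, intersect $\mathcal K$ with $\{z^\top\vartheta\ge1\}$.
- On *below*, intersect $\mathcal K$ with $\{z^\top\vartheta\le-1\}$.
- On *tie*, exchange $z$ into the list by Lemma 10(a).

Abort if $\mathcal K$ has zero volume or more than $n_*$ comparisons are needed. Otherwise, split each group into *buckets* according to consecutive unit intervals of $x_i^\top\bar\vartheta$, starting at the group's minimum.

**Lemma 12 (Bucketing).** *BUCKET uses $O(n_*\log(n_*/\alpha))$ duels. If it returns, each group has at most $\Lambda+2$ buckets, and each within-bucket difference has a known decomposition*
$$z=\sum_l\beta_l\psi_l+w,\qquad\|\beta\|_2\le\sqrt3,$$
*where $|w^\top\vartheta|\le2$ for every $\vartheta$ satisfying the promise. If $\theta_D$ satisfies the promise, then with probability at least $1-\alpha$ the routine returns and $|\psi_l^\top\theta_D|<3$ for all $l$.*

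*Proof.* The bucket count follows from $\bar\vartheta\in\mathcal K$. At termination, each within-bucket difference satisfies $\|z\|^2_{V^{-1}}\le3$. Put $\beta_l=\psi_l^\top V^{-1}z$ and $w=V_0V^{-1}z$. Then
$$\|\beta\|_2^2+\|w\|^2_{V_0^{-1}}=\|z\|^2_{V^{-1}}\le3,$$
and (3) gives the bound on $w^\top\vartheta$.

Now suppose that $\theta_D$ satisfies the promise and all comparisons are correct. Identify $\theta_D$ with its projection onto the span of $\mathcal Z$. Then $\mathcal K$ always contains
$$\theta_D+\{\vartheta:|z^\top\vartheta|\le1\ \ \forall z\in\mathcal Z\},$$
whose volume is at least $(\Lambda+1)^{-d}$ times the initial volume.

Grünbaum's theorem (1960) states that each side of a hyperplane through the centroid of a convex body contains at least a fraction $1/e$ of its volume. Each of our cuts discards one such side. There are therefore at most $3d\log(\Lambda+1)$ cuts.

Each exchange at least doubles $\det V$. By (3), $\det V/\det V_0\le(1+4d^2\Lambda^2)^d$, so there are at most $d\log_2(1+4d^2\Lambda^2)$ exchanges. The two counts sum to less than $n_*$, so the routine does not abort. ∎

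### C.4 Ladder Search

Put $\eta=20\sqrt d+2$ and $h=\lceil4(\varepsilon+\eta+5)\rceil$. A *ladder* is a list of arms $a_0,\dots,a_k$, with steps $\phi_l=x_{a_{l-1}}-x_{a_l}$. It is *sound* if $\phi_l^\top\theta_D>2$ for every $l$.

A point $y\in\mathbb R^d$ is *dominated* by the ladder if, for some $h\le j\le k$,
$$(y-x_{a_j})^\top\vartheta\le\frac12+\frac12\sum_{l\le j}|\phi_l^\top\vartheta|\qquad\text{for all }\vartheta\in\Theta.\tag{4}$$
In particular, $x_{a_j}$ is dominated for every $j\ge h$.

Let $\mathcal T$ be a set of feature differences containing zero. Arm $i$ is *settled* if
$$x_i\in y+\sqrt{2d}\,\mathrm{conv}(\pm\mathcal T)$$
for some $y$ that is dominated or is the feature of a ladder arm. These conditions do not involve $\theta_D$, so the learner can check them. By the triangle inequality, they persist when arms are inserted into the ladder or $\mathcal T$ grows.

**Lemma 13 (Short sub-ladders).** *Every sound ladder has a sub-ladder with at most*
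$$s_0=h+1+5d\log(1+dB_0^3)$$
*entries that dominates the features of all omitted entries.*

*Proof.* The claim is trivial if $B_0=\infty$. Otherwise, keep the first $h+1$ entries. Scan the rest in order, and keep an entry exactly when the current sub-ladder does not dominate it.

Let $\phi'_1,\dots,\phi'_{k'}$ be the resulting steps, and put
$$V_j=V_0(\Phi_{[K]},B_0)+\sum_{l\le j}\phi'_l\phi_l'^\top.$$
By (3), $\|\vartheta\|_{V_j}\le1+\sum_{l\le j}|\phi_l'^\top\vartheta|$ on $\Theta$. For $j\ge h$, any point within $V_j^{-1}$-distance $1/2$ of kept entry $j$ is therefore dominated. So each step after the first $h$ multiplies the determinant by more than $5/4$.

Soundness gives $k'\le B_0/2$. By (3), $\det V_{k'}/\det V_0\le(1+dB_0^3)^d$. Since $1/\log(5/4)<5$, the bound follows. ∎

To *insert* an arm, locate it in the ladder by binary search with comparisons. If a tie is reported, add that pair's difference to $\mathcal T$ and stop. Otherwise, place the arm at the position found. It has then been compared with each of its neighbors, so correct comparisons preserve soundness.

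SEARCH starts with an empty ladder, an initial set $\mathcal T$ and a pool of $K'$ arms. It runs rounds until the whole pool is settled. In a round, let $U$ be the set of pool arms that are unsettled at its start. Draw arms uniformly from $U$ with replacement and insert them, until at least half of $U$ is settled.

The $t$-th comparison overall has level $1/(100t^2)$. There are at most $T=1+\lfloor\log_2K'\rfloor$ rounds.

**Lemma 14 (Cost of the search).** *With probability at least $0.96$, all comparisons are correct, and both the number of duels and the ladder length are*
$$\widetilde O\big(dT+\min\{K,B,Ts_0\}\big).$$

*Proof.* Some comparison is incorrect with probability at most $\pi^2/600<0.02$. We bound the number of draws by a sample-compression argument (Littlestone & Warmuth, 1986).

*Descriptions.* Condition on the history at the start of a round, when the ladder is $L$. Regard the round's draws as an infinite independent sequence. For $n\ge1$, put $\bar n=n+|L|$.

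A *description* of length $s\ge4d$ is a sequence of $s$ symbols, each naming one of the first $n$ draws or an entry of $L$. Its first $4d$ symbols specify $2d$ pairs, whose differences form a set $J$. Its remaining symbols specify a set $I$ of arms. Its *region* is the set of arms settled by $J\cup\{0\}$ and the ladder obtained by sorting $L\cup I$ by true utility, with ties broken by index.

A fixed description's region depends on at most $s$ draws. The probability that it contains less than half of $U$ and yet contains all $n$ draws is at most $2^{s-n}$. There are at most $\bar n^s$ descriptions of length $s$.

Take a union bound over all $n,s$ with $2^n\ge100Tn^2(4\bar n)^s$. The total is at most
$$\sum_{n,s\ge1}\frac{2^{-s}}{100Tn^2}<\frac{0.02}T.$$
So, with probability at least $0.98$, the following holds in every round. Any description whose region contains all $n$ draws but less than half of $U$ satisfies
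$$n<s\log_2(4\bar n)+\log_2(100Tn^2).\tag{5}$$

*A short description exists.* Suppose all comparisons are correct and the round continues after $n$ draws. Let $b$ be the number of ladder entries added so far in this round. Apply Lemma 13 to the current ladder, and let $I$ consist of the kept entries outside $L$. Then $|I|\le\min\{b,s_0\}$. Every current entry belongs to the ladder $L\cup I$ or is dominated by it.

Let $J$ be a spanner of this round's tie vectors together with zero. Each such vector lies in $\sqrt{2d}\,\mathrm{conv}(\pm J)$. Every drawn arm is a ladder entry or is tied to one, so the region described by $J$ and $I$ contains all $n$ draws.

This region lies within the set currently settled, so it contains less than half of $U$. Hence (5) holds with $s\le4d+\min\{b,s_0\}$.

*Summation.* A sound ladder has at most $\min\{K,1+B/2\}$ entries. Thus (5) shows that each round is finite. Summing (5) over rounds, the total number $N$ of draws satisfies
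$$N=O\big((dT+\min\{K,B,Ts_0\})\log(2NT)\big).$$
This gives the stated bound for $N$. Each insertion takes $O(\log(2N))$ comparisons, and each comparison takes $O(\log(2N))$ duels. ∎

### C.5 The Screening Procedure and Proof of Proposition 4

Put $\alpha=\delta/5$. SCREEN aborts whenever a subroutine aborts.

**Algorithm 3** SCREEN$(\delta)$

1. **Search.** In direct mode, run SEARCH on $[K]$ with $\mathcal T=\{0\}$. In bucketed mode, first run BUCKET on the single group $[K]$, with $\Lambda=B_0$ and level $1/100$. Then run SEARCH on one arm from each bucket, starting with $\mathcal T=\{0,\psi_1,\dots,\psi_{2d}\}$.

   By Lemma 12 and $\sqrt{2d}+\sqrt{6d}\le4\sqrt d$, every arm now has a known decomposition
$$x_i=y_i+t_i+w_i,\qquad t_i\in4\sqrt d\,\mathrm{conv}(\pm\mathcal T),\qquad|w_i^\top\theta_D|\le2.\tag{6}$$
   Here $y_i$ is dominated or equals $x_{a_j}$ for some $j<h$. This holds whether or not the comparisons were correct.

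2. **Verify.** Apply Lemma 11 to $\mathcal T$ with a spanner, at level $\alpha$. Abort unless $|\psi^\top\hat\theta|\le4$ for every $\psi\in\mathcal T$. For each ladder step $l=1,\dots,k$, run TEST$(a_{l-1},a_l;1,\lambda_l)$ with
$$\lambda_l=\log(100k)+\frac3l\log\frac1\alpha.$$
   Abort if any test fails.

3. **Group.** Discard the arms whose $y_i$ is dominated, and group the others by $y_i$. Run BUCKET on these groups with $\Lambda=2\eta$ and level $\alpha$.

4. **Refine.** Fix a reference arm $o$ in each new bucket. Write $x_i-x_o=z_i+w'_i$ as in Lemma 12, with $z_i=\sum_l\beta_l\psi_l$. Apply Lemma 11 once to all the $z_i$, using this list and level $\alpha$, and set $\hat u_i=z_i^\top\hat\theta$. In each bucket, discard arms whose $\hat u_i$ is more than $\varepsilon+10$ below the maximum. Split the rest into *cells* by unit intervals of $\hat u_i$.

5. **Threshold.** Choose a representative from each of the $n_c$ cells. Scan them with comparisons at level $\alpha/(2n_c)$, replacing the current champion whenever a challenger is reported above it. For each representative $i$, run TEST$(\text{champion},i;\varepsilon+11,\log(2n_c/\alpha))$ and discard its cell if the test passes. Return the remaining arms.

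**Validity of the ladder.** Condition on the history before the tests in step 2, and put $v_l=\phi_l^\top\theta_D$. Suppose some $j$ satisfies $\sum_{l\le j}(1-v_l)_+>j/6$. The $\lambda_l$ are nonincreasing, so by Lemma 9 all tests pass with probability at most $\exp(-2\lambda_jj/6)\le\alpha$.

Outside an event of probability $\alpha$, passing step 2 therefore means that no such $j$ exists. Since $v-|v|/2\ge\frac12-\frac32(1-v)_+$ for all real $v$, we obtain
$$\sum_{l\le j}\big(v_l-|v_l|/2\big)\ge j/4\qquad\text{for all }j\le k.$$
Now take $\vartheta=\theta_D$ in (4). Every dominated point $y$ satisfies
$$y^\top\theta_D\le u_{a_0}-h/4+1/2.\tag{7}$$

**Validity of the output.** Exclude four further events, each of probability at most $\alpha$: failure of the estimation in step 2, the comparisons in step 3, the estimation in step 4, or the comparisons and tests in step 5. Together with the ladder event, the total probability is at most $\delta$.

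Passing step 2 implies $|\psi^\top\theta_D|\le5$ on $\mathcal T$. By (6), $|u_i-y_i^\top\theta_D|\le\eta$. By (7), every arm discarded in step 3 has
$$\Delta_{D,i}\ge h/4-1/2-\eta>\varepsilon+4.$$
Each remaining group has range at most $2\eta$, so the promise for BUCKET holds.

In step 4, $|\hat u_i-(u_i-u_o)|\le3$. Each discarded arm thus has dueling gap greater than $\varepsilon+4$, and each cell has range at most 7.

An optimal arm survives to step 5. The champion's utility never decreases, and no representative exceeds the final champion by more than 3. The champion's gap is therefore at most 10.

A discarded cell has its representative more than $\varepsilon+11$ below the champion, so all its arms have gap greater than $\varepsilon+4$. Every retained arm has gap at most $10+(\varepsilon+12)+7=\varepsilon+29$. This proves (2).

**Termination.** The initial bucketing fails with probability at most $0.01$, and the conclusion of Lemma 14 fails with probability at most $0.04$. Otherwise the ladder is sound and $|\psi^\top\theta_D|<3$ on $\mathcal T$. All ladder tests then pass except with probability $0.01$. Outside these events and those excluded above, no step aborts.

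On these events, every race is run on a pair whose gap is less than 3. By Lemma 2 and Markov's inequality, the races use $O(d\log(K/\delta))$ duels except with probability $0.01$. The total failure probability is at most $0.07+\delta<0.1$.

**Cost.** The ladder tests use $O(k\log(2+k)+\log(2+k)\log(1/\delta))$ duels. Step 3 uses $\widetilde O(d\log(1/\delta))$ duels. The number of cells satisfies
$$n_c\le h(2\eta+2)(\varepsilon+11)=O((1+\varepsilon)^2d),$$
so step 5 uses $\widetilde O(e^\varepsilon d\log(1/\delta))$ duels.

It remains to bound the cost of step 1 and the ladder length $k$. In direct mode, $T=O(\log K)$, and Lemma 14 bounds both by
$$\widetilde O(d\log K+\min\{K,B\}).$$
In bucketed mode, the pool has at most $\min\{K,B_0+2\}$ arms, and $s_0=O(\varepsilon+d\log(dB_0))$. Lemmas 12 and 14 bound both by
$$\widetilde O\big((d+\varepsilon)\log K+d\log B_0\cdot\log\min\{K,B_0\}\big).$$
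The mode corresponding to the smallest entry of $M^+$ has the claimed total cost. ∎

### C.6 Proof of Theorem 5 and Corollary 6

For the analysis, let all copies continue after the first output.

**Correctness and the high-probability bound.** By Propositions 3 and 4, each procedure of index $k$ has failure probability at most $2\delta_k$. Since $6\sum_k\delta_k<\delta$, LADDER-ELIM is PAC.

A procedure of index $k$ makes its $n$-th query within $3\cdot2^kn$ total queries. Outside the same failure events, procedure 1 of index 1 finishes within $O(U_1)$ of its own queries. Hence the output is correct and $\tau=O(U_1)$ with probability at least $1-\delta$.

**Expectation.** Replacing $\delta$ by $\delta_k$ multiplies $U_1$ and $U_2$ by at most $O(k^2)$. Consider the screening mode supplied by Proposition 4. Call a copy *successful* if SCREEN returns a set satisfying (2) within its stated cost and the conclusion of Proposition 3 then holds.

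By (2), $\Psi(A)\le\Psi(A_0)$ and $\kappa_A^{-1}\le4e^{\varepsilon+29}$. If a copy of index at most $k$ is successful, then for a universal $C$,
$$\tau\le t_k:=C2^kk^2U_2.$$
The screening stages use only their own duels and internal randomness, so they are independent across copies. Considering the indices in $(k/2,k]$ gives
$$\mathbb P(\tau>t_k)\le10^{-k/2}+\sum_{j>k/2}\delta_j\le2\cdot10^{-k/2}.$$
Since $2<\sqrt{10}$,
$$\mathbb E\tau\le t_1+\sum_{k\ge1}t_{k+1}\,\mathbb P(\tau>t_k)=O(U_2).$$
The same argument for procedure 1, which has no screening stage, gives $\mathbb E\tau=O(U_1)$. This proves Theorem 5.

**The corollary.** Uniform designs on spanners give
$$P_{R,r}(A_0)\le8d,\qquad P_{D,r}(A_0)\le8e^{\varepsilon+4}d.$$
For $\gamma=1$, the minimality of $R_q$ gives $\gamma_{R_q}\ge\rho/4$. Thus $\sum_{r\le R_q}\gamma_r^{-2}=O(\rho^{-2})$ and $R_q=O(\log(2/\rho))$. Substituting these bounds into $U_2$ proves Corollary 6. ∎
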